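# On the Equivalence of Quadratic Growth and Metric Regularity in Smooth Strictly Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex multiobjective optimization, metric subregularity of the convex hull of the gradients implies weak sharp efficiency of order two, and the converse is known to fail. We show that a strong converse holds once the growth is required of every subfamily of objectives for which the point is weakly efficient. For unconstrained problems with strictly convex objectives and Hölder continuous Hessians, this growth at a single point is equivalent to metric subregularity and even to metric regularity. It is also equivalent to quadratic growth of the gap function, to the Polyak–Łojasiewicz inequality, to locally uniform linear convergence of steepest descent, and to an explicit second-order condition. For merely convex objectives, these conditions remain equivalent when imposed at all weakly efficient points, provided that the weakly efficient set contains no half-line. Hölder continuity can be relaxed: it suffices that the Hessians have modulus of continuity $O(\exp(-B\sqrt{\log(1/t)}))$ for every $B>0$, whereas no fixed $B$ suffices. For strictly convex objectives, subregularity and regularity are already equivalent in the class $\mathcal C^2$.

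**Keywords** Weak sharp efficiency · Convex multiobjective optimization · Metric regularity · Metric subregularity · Gap function · Polyak–Łojasiewicz inequality

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

Growth conditions are a basic tool in the stability theory of optimization problems and in the analysis of algorithms. The weak sharp minima of Burke and Ferris [1] measure growth against the distance from the whole solution set. This suits multiobjective problems, whose solutions are rarely isolated, and Bednarczuk [2] introduced the corresponding notion of weak sharp efficiency. Bianchi, Kassay and Pini [3] related it to the map $H_F(x)=\operatorname{conv}(\nabla f_1(x),\dots,\nabla f_m(x))$ associated with convex objectives $f_1,\dots,f_m$. They showed that assumptions of strong convexity type make $H_F$ metrically regular, hence metrically subregular, and that subregularity gives weak sharp efficiency of order two. They also observed that the last implication cannot be reversed, the pair $(t^2,t^4)$ being a counterexample.

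For one convex function the picture is complete. Quadratic growth is equivalent to subregularity of the subdifferential [4,5] and to the Polyak–Łojasiewicz inequality [6,7]. Rebjock and Boumal [8] proved that, for $\mathcal C^2$ functions, these conditions amount to nondegeneracy in the sense of Morse and Bott. For several nonlinear objectives, the results known to us derive growth or linear convergence from curvature or regularity assumptions. Tanabe, Fukuda and Yamashita obtained quadratic growth of the gap function under strong convexity [9], and linear convergence under a multiobjective Polyak–Łojasiewicz inequality [10]. Lipschitz behaviour of $H_F^{-1}$ is the basis of the condition numbers studied in [11]. Characterizations of error bounds for the gap function are available for linear objectives [12,13].

Our purpose is to go in the opposite direction, from growth to regularity. The scalar arguments do not extend, for two reasons. First, the weakly efficient point nearest to $x$ may be much closer to $x$ than those which dominate it. Second, the weakly efficient set may be tangent to a direction in which all the Hessians vanish, even if the objectives are strictly convex, and then a Taylor expansion gives no information. Indeed, we construct two strictly convex $\mathcal C^2$ objectives whose gap function grows quadratically although $H_F$ is not subregular.

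We prove that slightly more smoothness excludes such behaviour, for any number of objectives and with no assumption on the multipliers or on the rank of the Jacobian. Call a point *totally weak sharp efficient* if the growth condition of order two holds for each subfamily of objectives for which the point is weakly efficient. If the objectives are strictly convex with Hölder continuous Hessians, this property at one point forces metric regularity of $H_F$ around that point. Seven growth, regularity and convergence conditions are therefore equivalent (Theorem 4.1). If the objectives are merely convex and the weakly efficient set contains no half-line, the equivalence holds on that set as a whole (Theorem 4.2). The proof tolerates any modulus of continuity of the Hessians that is $O(\exp(-B\sqrt{\log(1/t)}))$ for all $B>0$, and no fixed $B$ is enough (Theorem 5.1).

A different argument applies to the convex hull of strictly monotone $\mathcal C^1$ maps with symmetric or positive definite Jacobians. For such a hull, subregularity always implies regularity (Theorem 3.1). Subregularity, which is unstable under perturbations in general, is thus stable in this class.

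Section 2 collects the definitions. Section 3 deals with the convex hull map, Sect. 4 contains the equivalence theorems, and Sect. 5 contains the counterexamples.

## 2 Preliminaries and Notation

We use the Euclidean norm $\|\cdot\|$, the open balls $B(x,r)$ and the distance $d(x,A)$. For $\lambda\in\mathbb R^m_+$ we set $|\lambda|=\sum_i\lambda_i$, and $\Sigma_{m-1}=\{\lambda\in\mathbb R^m_+:|\lambda|=1\}$.

A map $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in T(\bar x)$ is *metrically regular* around $(\bar x,0)$ iff, for some $k>0$,
$$d(x,T^{-1}(y))\le k\,d(y,T(x))$$
for all $(x,y)$ near $(\bar x,0)$. It is *metrically subregular* at $(\bar x,0)$ iff this holds for $y=0$ and all $x$ near $\bar x$. These properties are equivalent, respectively, to the Aubin property and to the calmness of $T^{-1}$ (see [14]). We shall need Robinson's stability theorem.

**Lemma 2.1** (Robinson [15]) *Let $\Phi:\mathbb R^l\to\mathbb R^n$ be $\mathcal C^1$, let $D\subset\mathbb R^l$ be closed and convex, and let $\bar\xi\in D$ satisfy $\Phi(\bar\xi)=0$ and $0\in\operatorname{int}\Phi'(\bar\xi)(D-\bar\xi)$. Then there is $k>0$ such that*
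$$d(\xi,D\cap\Phi^{-1}(y))\le k\|\Phi(\xi)-y\|$$
*for all $\xi\in D$ near $\bar\xi$ and all $y$ near $0$.*

Given $\mathcal C^1$ maps $g_1,\dots,g_m:\mathbb R^n\to\mathbb R^n$ and $\lambda\in\mathbb R^m_+$, we write
$$g^\lambda=\sum_i\lambda_ig_i,\qquad T(x)=\operatorname{conv}(g_1(x),\dots,g_m(x)),\qquad \Lambda(x)=\{\lambda\in\Sigma_{m-1}:g^\lambda(x)=0\}.$$
The set $\Lambda(x)$ is a polytope, and it is nonempty exactly when $0\in T(x)$.

**Definition 2.1** Let $0\in T(\bar x)$. A unit vector $w$ is a *degenerate direction* at $\bar x$ iff
$$\langle g_i(\bar x),w\rangle\ge0\ \text{ for all } i,\qquad Dg^\lambda(\bar x)^{\top}w=0\ \text{ for some }\lambda\in\Lambda(\bar x).$$
The point $\bar x$ is *nondegenerate* iff it has no degenerate direction.

Now let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. Throughout the paper, *the functions $f_i$ are convex and of class $\mathcal C^2$*. We consider the problem
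$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
and denote by $W$ its weakly efficient set. Thus $x\in W$ iff no $y$ satisfies $f_i(y)<f_i(x)$ for all $i$. The notions above are applied with $g_i=\nabla f_i$, so that $T=H_F$, and we put $f^\lambda=\sum_i\lambda_if_i$. By convexity, $\lambda\in\Lambda(x)$ iff $x$ minimizes $f^\lambda$, and $W=H_F^{-1}(0)$ is closed (see [3, Sect. 2]). Likewise, $x$ is weakly efficient for a subfamily $(f_i)_{i\in I}$ iff some $\lambda\in\Lambda(x)$ is supported in $I$.

For nonempty $I\subset\{1,\dots,m\}$, let
$$\varphi_I(x,y)=\max_{i\in I}\,(f_i(y)-f_i(x)),$$
and write $\varphi$ when $I=\{1,\dots,m\}$. By [3, Sect. 4], a point $\bar x\in W$ is *locally weak sharp efficient of order two*, written $\bar x\in\mathrm{LWSE}^2_F$, iff $\varphi(\bar x,x)\ge c\,d^2(x,W)$ for some $c>0$ and all $x$ near $\bar x$.

**Definition 2.2** A point $\bar x\in W$ is *totally weak sharp efficient* iff there is $c>0$ such that
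$$\varphi_I(\bar x,x)\ge c\,d^2(x,W)$$
for all $x$ near $\bar x$ and every $I$ such that $\bar x$ is weakly efficient for $(f_i)_{i\in I}$.

The distance is always taken from the weakly efficient set of the full problem. If $\bar x$ is not weakly efficient for any proper subfamily, the definition reduces to $\bar x\in\mathrm{LWSE}_F^2$. For the pair $(t^2,t^4)$, it fails at the origin because of the subfamily $\{t^4\}$.

We shall also use the *gap function* (see [9,12])
$$u(x)=\sup_{y}\min_i\,(f_i(x)-f_i(y))=-\inf_y\varphi(x,y),$$
which is nonnegative and vanishes exactly on $W$. The element of least norm of $H_F(x)$ is denoted by $p(x)$. The *steepest descent method* [16] with constant step $\gamma>0$ is the iteration $x_{k+1}=x_k-\gamma p(x_k)$.

Finally, we say that *condition* (H) *holds at* $\bar x$ iff there is a nondecreasing function $\omega:\,]0,\infty[\,\to\,]0,\infty[$ such that
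$$\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\omega(\|x-x'\|)$$
for all $i$ and all distinct $x,x'$ near $\bar x$, and
$$\lim_{t\downarrow0}\frac{\log(1/\omega(t))}{\sqrt{\log(1/t)}}=+\infty.\tag{1}$$
Relation (1) means that $\omega(t)=O(\exp(-B\sqrt{\log(1/t)}))$ for every $B>0$. In particular, (H) holds if the Hessians are locally Hölder continuous with any positive exponent.

## 3 Subregularity and Regularity of the Convex Hull Map

In this section the maps $g_i$ are $\mathcal C^1$ and $0\in T(\bar x)$. We set $a_i=g_i(\bar x)$, $A_i=Dg_i(\bar x)$ and $A^\lambda=\sum_i\lambda_iA_i$. We begin with a direct consequence of Robinson's theorem.

**Proposition 3.1** *If $\bar x$ is nondegenerate, then $T$ is metrically regular around $(\bar x,0)$.*

*Proof* Let $\Phi(x,\lambda)=\sum_i\lambda_ig_i(x)$, $D=\mathbb R^n\times\Sigma_{m-1}$ and $\bar\lambda\in\Lambda(\bar x)$. The derivative of $\Phi$ at $(\bar x,\bar\lambda)$ maps $D-(\bar x,\bar\lambda)$ onto the convex set $A^{\bar\lambda}\mathbb R^n+T(\bar x)$. If $0$ were not interior to this set, a supporting hyperplane at $0$ would provide a degenerate direction. Hence Lemma 2.1 applies.

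By compactness of $\Lambda(\bar x)$, there are $k>0$ and a neighbourhood $O$ of $\Lambda(\bar x)$ in $\Sigma_{m-1}$ such that
$$d(x,T^{-1}(y))\le k\|g^\lambda(x)-y\|$$
for $\lambda\in O$ and $(x,y)$ near $(\bar x,0)$. As $(x,y)\to(\bar x,0)$ we have $d(y,T(x))\to0$, so any $\lambda$ attaining this distance eventually lies in $O$. □

For the converse we need to eliminate the directions in which the values $a_i$ surround the origin. Let $I_0$ be the union of the supports of the elements of $\Lambda(\bar x)$. Let $E$ be the linear span of $\{a_i:i\in I_0\}$, and let $P_E$ be the orthogonal projection onto $E$.

**Lemma 3.1** *The following assertions hold.*

(i) *If $\langle a_i,w\rangle\ge0$ for all $i$, then $w\in E^\perp$. Moreover, there is $z_0\in E^\perp$ with $\|z_0\|\le1$ and $\langle a_j,z_0\rangle>0$ for all $j\notin I_0$.*

(ii) *There is $C>0$ such that, for all $x$ near $\bar x$ and all $y\in E$, some $\nu\in\mathbb R^m_+$ supported in $I_0$ satisfies $P_Eg^\nu(x)=y$ and $|\nu|\le C\|y\|$.*

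(iii) *Near $\bar x$, the map $G(x)=E^\perp\cap\operatorname{conv}\{g_i(x):i\in I_0\}$ is continuous, with nonempty compact convex values.*

*Proof* By convexity, some element of $\Lambda(\bar x)$ has support exactly $I_0$. This gives the first part of (i). Tucker's theorem [17] provides $z_0\in\mathbb R^n$ and $\lambda\in\mathbb R^m_+$ such that $\sum_i\lambda_ia_i=0$ and, for all $i$, $\langle a_i,z_0\rangle\ge0$ and $\lambda_i+\langle a_i,z_0\rangle>0$. Since $\lambda$ vanishes outside $I_0$, the second part follows after rescaling $z_0$.

The multiplier with support $I_0$ also shows that $0$ is interior to $\operatorname{conv}\{a_i:i\in I_0\}$ relative to $E$. Comparing support functions, we see that $\operatorname{conv}\{P_Eg_i(x):i\in I_0\}$ contains a fixed ball of $E$ centred at $0$ for all $x$ near $\bar x$. This proves (ii).

Given $\lambda\in\Sigma_{m-1}$ supported in $I_0$, apply (ii) with $y=-P_Eg^\lambda(x)$. Then $g^{\lambda+\nu}(x)/|\lambda+\nu|\in G(x)$, and $|\nu|\le C\|P_Eg^\lambda(x)\|$. Hence $G$ has nonempty values and is lower semicontinuous. It is also locally bounded, with closed graph and convex values. □

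We can now prove the main result of this section.

**Theorem 3.1** *Suppose that, for every $i=1,\dots,m$:*

(i) *$\langle g_i(x)-g_i(\bar x),x-\bar x\rangle>0$ for all $x\ne\bar x$ near $\bar x$;*

(ii) *$\langle A_iw,w\rangle=0$ implies $A_i^\top w=0$.*

*Then $T$ is metrically subregular at $(\bar x,0)$ iff it is metrically regular around $(\bar x,0)$, and this happens iff $\bar x$ is nondegenerate.*

Assumption (i) gives $\langle A_iw,w\rangle\ge0$ for all $w$. Hence (ii) holds whenever $A_i$ is symmetric or positive definite. In particular, the theorem applies to gradients of strictly convex $\mathcal C^2$ functions.

*Proof* By Proposition 3.1, it suffices to show that subregularity, say with constant $k$, excludes degenerate directions. Let $\bar x=0$, and suppose that $w$ is a degenerate direction with multiplier $\bar\lambda$.

Take $z_0$ from Lemma 3.1, and put $J=\{i\in I_0:A_i^\top w=0\}$. By (ii), we can fix $c>0$ and $\delta\in\,]0,1/4[$ such that
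$$\langle a_j,z_0\rangle\ge2c\quad(j\notin I_0),\qquad \langle A_i\xi,\zeta\rangle\ge c\quad(i\in I_0\setminus J;\ \xi,\zeta\in B(w,2\delta)).\tag{2}$$
Let $0<\varepsilon<\delta/2$ and $z=w+\varepsilon z_0\in E^\perp$. Below, $C$ denotes constants independent of $\varepsilon$ and $t$, and $o(\cdot)$ refers to $t\downarrow0$ with $\varepsilon$ fixed.

*Step 1: choice of a test point.* For small $t>0$, let $D=E^\perp\cap\operatorname{cl}B(tw,\delta t)$. Let $S(x)$ be the set of minimizers of $\langle\cdot,z\rangle$ on $G(x)$. By Lemma 3.1(iii) and Berge's maximum theorem, $S$ is upper semicontinuous on $D$, with nonempty compact convex values. Apply Kakutani's theorem to the map
$$(x,g)\mapsto\{\operatorname{proj}_D(x-g)\}\times S(x)$$
on the product of $D$ and a large closed ball. We obtain $x\in D$ and $g\in S(x)$ such that $x$ minimizes $\langle g,\cdot\rangle$ on $D$. Since $g\in E^\perp$, this means that
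$$\langle g,x\rangle=t(\langle g,w\rangle-\delta\|g\|).$$
As $x\in E^\perp\setminus\{0\}$, assumption (i) gives $\langle g_i(x),x\rangle>\langle a_i,x\rangle=0$ for all $i\in I_0$. Thus $\langle g,x\rangle>0$, so that $g\neq0$ and $\langle g,w\rangle>\delta\|g\|$. Consequently,
$$e:=\langle g,z\rangle\ge\tfrac\delta2\|g\|>0.$$
Since $g\in T(x)$, subregularity yields a point $x'$ with
$$0\in T(x'),\qquad\|x'-x\|\le k\|g\|\le Ce.\tag{3}$$

*Step 2: a lower estimate at $x$.* We claim that every $\lambda\in\mathbb R^m_+$ supported in $I_0$ satisfies
$$\langle g^\lambda(x),z\rangle\ge e|\lambda|-Ct\|g^\lambda(x)\|.\tag{4}$$
Indeed, Lemma 3.1(ii) gives $\nu\ge0$, supported in $I_0$, with $g^{\lambda+\nu}(x)\in E^\perp$ and $|\nu|\le C\|g^\lambda(x)\|$. Since $g\in S(x)$, we have
$$\langle g^{\lambda+\nu}(x),z\rangle\ge e|\lambda+\nu|\ge e|\lambda|.$$
Moreover, $|\langle g_i(x),z\rangle|\le Ct$ for $i\in I_0$, because $\langle a_i,z\rangle=0$. This proves (4).

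Apply (4) to $\bar\lambda$. Since $g^{\bar\lambda}(x)=A^{\bar\lambda}x+o(t)$ and $(A^{\bar\lambda})^\top w=0$, we get $e\le C\varepsilon t+o(t)$. By (3), if $\varepsilon$ is small enough, then $x'/t\in B(w,2\delta)$ for all small $t$.

*Step 3: the multiplier at $x'$.* Write an element of $\Lambda(x')$ as $\lambda+\mu$, with $\lambda$ supported in $I_0$ and $\mu$ supported outside $I_0$. By (2) and the definition of $J$, for small $t$,
$$\langle g_i(x'),z\rangle\ge\begin{cases}c\varepsilon,&i\notin I_0,\\ ct+o(t),&i\in I_0\setminus J,\\ -C\varepsilon t+o(t),&i\in J.\end{cases}$$
Since $g^{\lambda+\mu}(x')=0$, it follows that $|\mu|=o(1)$ and $\sum_{i\in I_0\setminus J}\lambda_i\le C\varepsilon+o(1)$. Hence $\|(A^\lambda)^\top z\|\le C\varepsilon+o(1)$.

Using $g^\lambda(x')=-g^\mu(x')$, the continuity of the Jacobians and (3), we obtain
$$\langle g^\lambda(x),z\rangle\le(C\varepsilon+o(1))e-c\varepsilon|\mu|,\qquad\|g^\lambda(x)\|\le C(e+|\mu|).$$
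Inserting these bounds in (4) gives
$$(1-|\mu|)e\le(C\varepsilon+o(1))e+(Ct-c\varepsilon)|\mu|.$$
The last term is nonpositive for small $t$. Dividing by $e$ and letting $t\downarrow0$, we find $1\le C\varepsilon$, which is false for small $\varepsilon$. □

**Remark 3.1** The strict inequality in (i) is needed, as the zero map shows. Moreover, $\mathcal C^1$ cannot be replaced by Lipschitz continuity, even if $m=n=1$. The function $g(x)=\int_0^x\sin^2(\log|r|)\,dr$ is Lipschitz and strictly increasing. The quotient $g(x)/x$ is positive, continuous and periodic in $\log|x|$, so $g$ is subregular at $(0,0)$. It is not regular around $(0,0)$, because $g'$ vanishes at points tending to $0$.

## 4 Application: From Weak Sharp Efficiency to Metric Regularity

We return to (MOP). For $\bar x\in W$, consider the following conditions:

(a) $\bar x$ is totally weak sharp efficient;

(b) $u(x)\ge c\,d^2(x,W)$ for some $c>0$ and all $x$ near $\bar x$;

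(c) $u(x)\le\kappa\|p(x)\|^2$ for some $\kappa>0$ and all $x$ near $\bar x$;

(d) there are $\gamma,C>0$ and $\rho\in\,]0,1[$ such that, for every $x_0$ near $\bar x$, steepest descent with step $\gamma$ converges to a point $x_\infty\in W$, with $\|x_k-x_\infty\|\le C\rho^k d(x_0,W)$ for all $k\ge0$;

(e) $H_F$ is metrically subregular at $(\bar x,0)$;

(f) $H_F$ is metrically regular around $(\bar x,0)$;

(g) $\langle\nabla^2f^\lambda(\bar x)w,w\rangle>0$ for every $\lambda\in\Lambda(\bar x)$ and every $w\ne0$ such that $\langle\nabla f_i(\bar x),w\rangle\ge0$ for all $i$.

Condition (c) is the local form of the Polyak–Łojasiewicz inequality of [10]. Since the Hessians are positive semidefinite, (g) says exactly that $\bar x$ is nondegenerate. It does not require any objective to be strongly convex: it holds at the origin for $(t^4+t,\,t^4-t)$.

The next lemma records the easy implications. Its proof adapts standard arguments (compare [3,6,7,10]).

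**Lemma 4.1** *One has* (g) $\Rightarrow$ (f) $\Rightarrow$ (e) $\Leftrightarrow$ (d) $\Leftrightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (a).

*Proof* Proposition 3.1 gives (g) $\Rightarrow$ (f), and (f) $\Rightarrow$ (e) is trivial. Let $L>0$ bound the norms of the Hessians on $B(\bar x,1)$. For $x$ near $\bar x$, let $x'$ be a nearest point of $W$ and let $\lambda\in\Lambda(x')$. Then
$$u(x)\le f^\lambda(x)-f^\lambda(x')\le\tfrac L2d^2(x,W),\tag{5}$$
so (e) implies (c).

Assume (c), with $2L\kappa>1$, and take $\gamma=1/L$. Since $\langle\nabla f_i(x),p(x)\rangle\ge\|p(x)\|^2$, a step from $x$ lowers every $f_i$, and hence $u$, by at least $\|p(x)\|^2/(2L)$. Put $\rho^2=1-1/(2L\kappa)$. As long as the iterates stay near $\bar x$,
$$u(x_{k+1})\le\rho^2u(x_k),\qquad\|x_{k+1}-x_k\|\le\sqrt{2u(x_k)/L}.$$
By (5) and induction, they do stay near $\bar x$ if $x_0$ is close enough to it. They converge to a point $x_\infty$ with $p(x_\infty)=0$, and
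$$\|x_k-x_\infty\|\le\frac{\rho^k}{1-\rho}\sqrt{2u(x_0)/L}.$$
For $k=0$ this gives (b), and together with (5) it gives (d).

Assume (d), and fix $k$ with $C\rho^k\le1/2$. Then $d(x_0,W)\le2\|x_k-x_0\|$. If $x_0$ is close to $\bar x$, all the iterates lie in $B(\bar x,1)$, where $\|p(\cdot)\|$ is $L$-Lipschitz. Hence $\|p(x_j)\|\le(1+\gamma L)^j\|p(x_0)\|$. Summing the first $k$ steps gives (e).

Finally, if $\bar x$ is weakly efficient for $(f_i)_{i\in I}$, then
$$0\le\varphi_I(\bar x,y)\le\varphi_I(\bar x,x)+\varphi(x,y)\qquad\text{for all }x,y.$$
Thus $u(x)\le\varphi_I(\bar x,x)$, and (b) implies (a). □

To pass from (a) to (g), we study the problem along a degenerate ray.

**Lemma 4.2** *Let $w$ be a degenerate direction at $\bar x\in W$, and suppose that $x^*=\bar x+t^*w\in W$ for some $t^*>0$. Then some $f_i$ is constant on $[\bar x,x^*]$, this segment lies in $W$, and $w$ is a degenerate direction at $x^*$.*

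*Proof* The functions $t\mapsto\langle\nabla f_i(\bar x+tw),w\rangle$ are nonnegative and nondecreasing for $t\ge0$. Let $\lambda\in\Lambda(x^*)$. Those with $\lambda_i>0$ vanish at $t^*$, and hence on $[0,t^*]$. For these indices, $f_i$ is constant on the segment and $\nabla^2f_i(x^*)w=0$. In particular, every point of the segment minimizes $f^\lambda$. □

The following proposition is the core of the paper. Its proof shows that growth along a degenerate ray forces, at every scale, one of finitely many scalarizations to have a gradient of the largest possible order. Convexity then keeps this gradient almost linear over a long range of scales. The curvature along the ray can therefore decay only very slowly, and this contradicts (H).

**Proposition 4.1** *Let* (H) *hold at $\bar x\in W$, and let $w$ be a degenerate direction at $\bar x$ such that $\bar x+tw\notin W$ for all $t>0$. Then $\bar x$ is not totally weak sharp efficient.*

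*Proof* Suppose the contrary. We may assume that $\bar x=0$ and $F(0)=0$. We work in a ball around $0$ in which the Hessians have modulus $\omega$ and norm at most $L>0$. All the parameters $t,t',\tau$ below are positive and sufficiently small.

For $\lambda\in\Sigma_{m-1}$, put
$$\psi_\lambda(t)=f^\lambda(tw),\qquad b_\lambda(t)=\nabla f^\lambda(tw)-\nabla f^\lambda(0),\qquad\Delta_\lambda(t,\eta)=f^\lambda(tw+\eta)-f^\lambda(\eta).$$
These quantities are linear in $\lambda$, and $\psi_\lambda(t)\ge t\langle\nabla f^\lambda(0),w\rangle\ge0$. Let $V$ be the finite set of vertices of $\Lambda(0)$, and let
$$\psi(t)=\min_{v\in V}\psi_v(t),\qquad q(t)=\frac{\sqrt{\psi(t)}}t.$$
If $\psi_v(t)=0$ for some $v\in V$, then $tw$ minimizes $f^v$ and belongs to $W$, which is excluded. On the other hand, a multiplier $\bar\lambda\in\Lambda(0)$ with $\nabla^2f^{\bar\lambda}(0)w=0$ gives $\psi(t)\le\psi_{\bar\lambda}(t)\le\omega(t)t^2$. Hence $q$ is continuous and
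$$0<q(t)\le\sqrt{\omega(t)}.\tag{6}$$

If $I$ is the support of $v\in V$, then $0$ is weakly efficient for $(f_i)_{i\in I}$, and $\varphi_I(0,tw)\le\psi_v(t)/\min_{i\in I}v_i$. By Definition 2.2, there are therefore a constant $C$ and vectors $\eta_t$ such that
$$tw+\eta_t\in W,\qquad\|\eta_t\|\le C\sqrt{\psi(t)}.\tag{7}$$

*Step 1: elementary estimates.* The function $f^\lambda-\langle\nabla f^\lambda(0),\cdot\rangle$ is nonnegative. At $tw$ it has gradient $b_\lambda(t)$ and value at most $\psi_\lambda(t)$. Evaluating it at $tw-b_\lambda(t)/L$ gives the classical inequality
$$\|b_\lambda(t)\|^2\le2L\psi_\lambda(t).\tag{8}$$
The Hessian of $\Delta_\lambda(t,\cdot)$ has norm at most $\omega(t)$. Thus, for $\eta$ in a fixed ball around $0$,
$$\big|\Delta_\lambda(t,\eta)-\psi_\lambda(t)-\langle b_\lambda(t),\eta\rangle\big|\le\tfrac12\omega(t)\|\eta\|^2.\tag{9}$$
Combining (8) and (9), and using $\omega(t)\le L$, we get
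$$\Delta_\lambda(t,\eta)\ge-L\|\eta\|^2.\tag{10}$$

*Step 2: at every scale, some vertex has a large gradient.* We claim that, for all small $t$,
$$\min_{v\in V}\Delta_v(t,\eta_t)\le\tfrac14\psi(t).\tag{11}$$
Suppose that (11) fails along a sequence $t_k\downarrow0$. Choose $\lambda^k\in\Lambda(t_kw+\eta_{t_k})$. Passing to a subsequence, we have $\lambda^k\to\lambda\in\Lambda(0)$. Setting $1-\varepsilon_k=\min\{\lambda^k_i/\lambda_i:\lambda_i>0\}$, we can write
$$\lambda^k=(1-\varepsilon_k)\lambda+\varepsilon_k\mu^k,\qquad\mu^k\in\Sigma_{m-1},\quad0\le\varepsilon_k\to0.$$
The point $t_kw+\eta_{t_k}$ minimizes $f^{\lambda^k}$, and $\lambda\in\operatorname{conv}V$. By (7) and (10),
$$0\ge\Delta_{\lambda^k}(t_k,\eta_{t_k})\ge\Big(\frac{1-\varepsilon_k}4-\varepsilon_kLC^2\Big)\psi(t_k).$$
The right-hand side is positive for large $k$. This contradiction proves (11).

Let $v$ attain the minimum in (11). From (7), (9) and $\psi\le\psi_v$ we get, for small $t$,
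$$\psi_v(t)\le2C\|b_v(t)\|\sqrt{\psi(t)}.$$
Together with (8) and $\psi\le\psi_v$, this gives a constant $K\ge1$, independent of $t$, such that
$$\frac{\sqrt{\psi_v(t)}}t\le Kq(t),\qquad\frac{q(t)}K\le\frac{\|b_v(t)\|}t\le Kq(t).\tag{12}$$
Call $v\in V$ *active at* $t$ iff (12) holds. We have shown that some vertex is active at every small $t$.

*Step 3: $q$ varies little on long intervals.* Let $\mathcal I=[\tau\sqrt{\omega(\tau)},\tau]$, and suppose that $v$ is active at two points $t<t'$ of $\mathcal I$. By convexity of $r\mapsto f^v(rw+\eta)$,
$$\frac{\Delta_v(t,\eta)}t\le\frac{\Delta_v(t',\eta)}{t'}.$$
Put $\zeta=b_v(t)/t-b_v(t')/t'$. By (9) and (12),
$$\langle\zeta,\eta\rangle\le K^2q(t')^2t'+\frac{\omega(\tau)}t\|\eta\|^2.$$
If $\zeta\ne0$, choose $\eta$ in the direction of $\zeta$, with length $Kq(t')\sqrt{tt'/\omega(\tau)}$. This choice is admissible, because the length is at most $K\tau$ by (6). We obtain, for small $\tau$,
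$$\|\zeta\|\le2Kq(t')\sqrt{\frac{t'\omega(\tau)}t}\le2Kq(t')\,\omega(\tau)^{1/4}\le\frac{q(t')}{2K}\le\frac{\|b_v(t')\|}{2t'}.$$
Hence $\|b_v(t)\|/t$ and $\|b_v(t')\|/t'$ differ by a factor of at most $2$. By (12),
$$|\log q(t)-\log q(t')|\le\log(2K^2).$$

The image of $\mathcal I$ under $\log q$ is an interval. By Step 2 and the last estimate, it is covered by $\operatorname{card}V$ sets of diameter at most $\log(2K^2)$. Its length is thus at most $A:=\operatorname{card}V\cdot\log(2K^2)$. In particular,
$$q\big(\tau\sqrt{\omega(\tau)}\big)\ge e^{-A}q(\tau).\tag{13}$$

*Step 4: iteration.* Fix a small $\tau_0$, and set $\tau_{k+1}=\tau_k\sqrt{\omega(\tau_k)}$ and $\ell_k=\log(1/\tau_k)$. Then $\ell_k\to\infty$. By (6) and (13),
$$\ell_{k+1}-\ell_k=\tfrac12\log\frac1{\omega(\tau_k)}\le\log\frac1{q(\tau_k)}\le Ak+\log\frac1{q(\tau_0)}.$$
Therefore $\ell_k=O(k^2)$. On the other hand, for every $B>0$, relation (1) gives
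$$\ell_{k+1}\ge\ell_k+3B\sqrt{\ell_k}\ge\big(\sqrt{\ell_k}+B\big)^2$$
for all large $k$. Hence $\sqrt{\ell_k}/k\to\infty$, a contradiction. □

The two equivalence theorems now follow.

**Theorem 4.1** *Let $f_1,\dots,f_m$ be strictly convex and $\mathcal C^2$, and let $\bar x\in W$. Then conditions* (c)–(g) *are equivalent. If* (H) *holds at $\bar x$, in particular if the Hessians are Hölder continuous near $\bar x$, then all the conditions* (a)–(g) *are equivalent.*

*Proof* Theorem 3.1 gives (e) $\Rightarrow$ (g), and the first assertion follows from Lemma 4.1. Now assume (H). If (g) fails, there is a degenerate direction $w$ at $\bar x$. By strict convexity and Lemma 4.2, $\bar x+tw\notin W$ for all $t>0$. Proposition 4.1 shows that (a) fails. Thus (a) $\Rightarrow$ (g), and Lemma 4.1 completes the proof. □

**Theorem 4.2** *Let $f_1,\dots,f_m$ be convex and $\mathcal C^2$. Suppose that* (H) *holds at every point of $W$, and that $W$ contains no half-line (for instance, that $W$ is bounded). If one of the conditions* (a)–(g) *holds at every point of $W$, then all of them hold at every point of $W$.*

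*Proof* By Lemma 4.1, (a) holds at every point of $W$, and it suffices to prove (g). Suppose that $w$ is a degenerate direction at some $\bar x\in W$. By Lemma 4.2, the closed set $\{t\ge0:\bar x+tw\in W\}$ is an interval. Since $W$ contains no half-line, this interval has the form $[0,t^*]$. By the same lemma, $w$ is degenerate at $x^*=\bar x+t^*w$. Proposition 4.1 now contradicts (a) at $x^*$. □

At points where every objective is needed, we obtain a characterization of local weak sharp efficiency itself, and thus a converse of [3, Proposition 4.3]. Condition (iii) below is the classical second-order sufficient condition for Pareto optimality (see [18]).

**Corollary 4.1** *Let $f_1,\dots,f_m$ be strictly convex, let* (H) *hold at $\bar x\in W$, and suppose that $\bar x$ is not weakly efficient for any proper subfamily. Then $\Lambda(\bar x)$ consists of one element $\lambda$, and the following are equivalent:*

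(i) *$\bar x\in\mathrm{LWSE}^2_F$;*

(ii) *$H_F$ is metrically subregular at $(\bar x,0)$;*

(iii) *$\nabla^2f^\lambda(\bar x)$ is positive definite on $\ker DF(\bar x)$;*

(iv) *$\varphi(\bar x,x)\ge c\|x-\bar x\|^2$ for some $c>0$ and all $x$ near $\bar x$.*

*In this case, $W$ is a $\mathcal C^1$ manifold of dimension $m-1$ near $\bar x$.*

*Proof* Every element of $\Lambda(\bar x)$ has positive entries. Hence the affine space
$$\Big\{\mu\in\mathbb R^m:\ \sum_i\mu_i=1,\ \sum_i\mu_i\nabla f_i(\bar x)=0\Big\}$$
meets the simplex but not its relative boundary, so it is a single point $\lambda$. Thus the gradients are affinely independent. Moreover, any $w$ for which the numbers $\langle\nabla f_i(\bar x),w\rangle$ are all nonnegative, or all nonpositive, lies in $\ker DF(\bar x)$. Conditions (i), (ii) and (iii) are therefore (a), (e) and (g), and Theorem 4.1 applies.

Clearly (iv) implies (i). If (iv) fails, there are points $x_k\to\bar x$, $x_k\neq\bar x$, with $\varphi(\bar x,x_k)=o(\|x_k-\bar x\|^2)$. Any limit $w$ of $(x_k-\bar x)/\|x_k-\bar x\|$ satisfies $\langle\nabla f_i(\bar x),w\rangle\le0$ for all $i$. Since $f^\lambda(x_k)-f^\lambda(\bar x)\le\varphi(\bar x,x_k)$, it also satisfies $\langle\nabla^2f^\lambda(\bar x)w,w\rangle=0$. So (iii) fails.

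Under (iii), the map $(x,\mu)\mapsto\nabla f^\mu(x)$ on $\mathbb R^n\times\operatorname{ri}\Sigma_{m-1}$ is a submersion at $(\bar x,\lambda)$. Its zero set is locally a $\mathcal C^1$ manifold of dimension $m-1$. By affine independence, the projection of this manifold to $\mathbb R^n$ is locally an embedding. Its image is a neighbourhood of $\bar x$ in $W$, because multipliers at nearby points are close to $\lambda$. □

**Remark 4.1** A limit of degenerate directions is degenerate. Hence, if (g) holds at $\bar x$, there is a ball around $\bar x$ with the following property: for every convex $\mathcal C^2$ problem sufficiently close to $F$ in the $\mathcal C^2$ norm on this ball, all weakly efficient points in the ball satisfy (a)–(g). Under the assumptions of Theorem 4.1, including (H), growth at one point of one problem therefore persists at all nearby points of all nearby problems. Moreover, $H_F^{-1}(y)$ is the weakly efficient set of the tilted objectives $f_i-\langle y,\cdot\rangle$. For strictly convex $\mathcal C^2$ objectives, this solution map is thus calm at $(0,\bar x)$ iff it has the Aubin property there.

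## 5 Sharpness of the Assumptions

In this section $n=2$ and $x=(s,y)$. We first show that half-lines must be excluded in Theorem 4.2, and that strict convexity cannot be dropped from Theorem 4.1.

**Example 5.1** Let $f_1=s^2$ and $f_2=(s-1)^2+y^2$. Then $W=(\{0\}\times\mathbb R)\cup([0,1]\times\{0\})$. Each $f^\lambda$ is a convex quadratic function, so it grows quadratically with the distance from its set of minimizers, which is contained in $W$. Hence (a) holds at every point of $W$. However, for $0<t<1$ and $x=(t,t)$,
$$d(x,W)=t,\qquad(1-t)\nabla f_1(x)+t\nabla f_2(x)=(0,2t^2).$$
Thus (e) fails at the origin.

Next, we show that the scale in (1) is the right one. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ with $\chi(x)=0$ for $\|x\|\le2$ and $\chi(x)=1$ for $\|x\|\ge3$.

**Theorem 5.1** *For every $B>0$, there are three strictly convex $\mathcal C^2$ functions on $\mathbb R^2$ such that:*

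(i) *on bounded sets, their Hessians have modulus of continuity $O(\exp(-B\sqrt{\log(1/t)}))$;*

(ii) *$W$ is compact, contains the origin, and consists of totally weak sharp efficient points;*

(iii) *$H_F$ is not metrically subregular at $(0,0)$.*

*Proof* Choose $M\ge2$ with $2\log M\ge B^2$. For $k\geq0$, put
$$\beta_k=M^{-k},\qquad t_k=M^{-k(k+1)/2},\qquad P_k(s,y)=-\beta_ksy+\beta_k^2y^2.$$
Note that $t_k=\beta_kt_{k-1}$ for $k\geq1$.

Let $R(x)=\varrho(\|x\|)$, where $\varrho$ is smooth, vanishes on $[0,1]$, and satisfies $\varrho''>0$ on $]1,4[$ and $\varrho''=0$ on $[4,\infty[$. Then $R$ is convex, and its derivatives of orders one to three are bounded. Its Hessian is positive definite for $2\le\|x\|\le3$. For $k\ge1$, define
$$\phi_k(x)=\chi(x/t_k)P_k(x)+C_0\beta_kt_k^2R(x/t_k).$$
This function vanishes for $\|x\|\le t_k$. The Hessians of $P_k$ and of $\chi(\cdot/t_k)P_k$ are $O(\beta_k)$, uniformly on $\mathbb R^2$. We can therefore choose $C_0$, independent of $k$, so that
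$$\nabla^2\phi_k(x)\succeq0\quad\text{if }\|x\|\le2t_k,\qquad\nabla^2\phi_k(x)\succeq\nabla^2P_k\quad\text{if }\|x\|\ge2t_k.\tag{14}$$
Set
$$h_1=s^2+\sum_{k\ge1\text{ odd}}\phi_k,\qquad h_2=s^2+\sum_{k\ge2\text{ even}}\phi_k,$$
$$f_1=s+h_1,\qquad f_2=s+h_2,\qquad f_3=-s+\|x\|^4.$$

*Step 1: smoothness.* The second and third derivatives of $\phi_k$ are bounded by $C\beta_k$ and $C\beta_k/t_k$, respectively. The series thus converge in $\mathcal C^2$ on bounded sets. The modulus of continuity of $\nabla^2h_j$ at $t\in\,]t_{k+1},t_k]$ is at most
$$C\sum_{l\ge1}\beta_l\min\{1,t/t_l\}\le C\Big(\sum_{l\ge k}\beta_l+\beta_k\sum_{1\le l<k}\beta_l\Big)\le3C\beta_k.$$
For such $t$ we have $\log(1/t)\le\frac12(k+2)^2\log M$, whence $\beta_k\le M^2\exp(-B\sqrt{\log(1/t)})$. This proves (i).

*Step 2: convexity.* Let $x\ne0$ and $j\in\{1,2\}$. Let $l$ be the least index with the parity of $j$ such that $2t_l<\|x\|$. We have $\beta_l+\beta_{l+2}+\dots\le\frac43\beta_l$. By (14),
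$$\langle\nabla^2h_j(x)\xi,\xi\rangle\ge2\Big(\xi_1^2-\tfrac43\beta_l|\xi_1\xi_2|+\beta_l^2\xi_2^2\Big)\ge\tfrac23\big(\xi_1^2+\beta_l^2\xi_2^2\big).\tag{15}$$
Hence all three objectives have positive definite Hessians away from the origin, and they are strictly convex and coercive. Every point far from the origin is strictly dominated by the origin, so $W$ is compact. By Lemma 4.1, (a) holds on $W\setminus\{0\}$.

The gradients at the origin are $(1,0)$, $(1,0)$ and $(-1,0)$, and all three Hessians there annihilate $(0,1)$. Thus $0\in W$, and $(0,1)$ is a degenerate direction. Theorem 3.1 gives (iii).

*Step 3: growth at the origin.* Integrating (15) along the segment $[0,x]$, we get $h_j(x)\ge s^2/3$. Using only the outer half of the segment, we also get
$$h_j(x)\ge\tfrac1{12}\big(s^2+\beta_k^2y^2\big)\quad\text{if $k$ has the parity of $j$ and }\|x\|>4t_k.\tag{16}$$

Let $y\neq0$ be small. Define $k$ by $t_{k-1}/2<|y|\le t_{k-2}/2$, and let $j\in\{1,2\}$ have the parity of $k$. For $|s|\le|y|$ we have $4t_k<\|x\|<t_{k-2}\le\beta_k$. In this region, the terms of $h_j$ with index below $k$ vanish, and the cutoffs in the other terms equal $1$. Since $\beta_kt_k=\beta_k^2t_{k-1}\le2\beta_k^2|y|$, we obtain
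$$\partial_yf_j=-bs+O(\beta_k^2|y|),\qquad\partial_yf_3=O(\beta_k^2|y|),$$
where $b=\beta_k+\beta_{k+2}+\dots\ge\beta_k$. Moreover, $\partial_sf_j$ and $-\partial_sf_3$ are close to $1$.

Consider the positive combination
$$(-\partial_sf_3)\nabla f_j+(\partial_sf_j)\nabla f_3.$$
Its first component vanishes identically. Its second component has opposite signs at $s=\pm C\beta_k|y|$, for a suitable $C$ independent of $y$. Hence $W$ contains a point $(s',y)$ with $|s'|\le C\beta_k|y|$, and so
$$d((s,y),W)\le|s|+C\beta_k|y|\qquad\text{for all }s.$$
Apply (16) with the indices $k$ and $k+1$. Since $\beta_{k+1}=\beta_k/M$, it follows that
$$\min\{h_1(x),h_2(x)\}\ge c\,d^2(x,W)$$
near the origin, with $c>0$ independent of $x$. For $y=0$ this also holds, because $h_j\ge s^2/3$.

A subfamily for which the origin is weakly efficient contains $f_3$ and some $f_j$ with $j\in\{1,2\}$. As $\max\{f_j,f_3\}\ge h_j/2$, the origin is totally weak sharp efficient. This completes the proof of (ii). □

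Our last example concerns the stronger growth condition (b). For a single convex function, (b) implies (e) with no smoothness at all [4,5]. For two strictly convex $\mathcal C^2$ objectives, it does not.

**Example 5.2** Let $S_k(s,y)=(s,\,y/k-s)$, $Q_k(x)=\|S_kx\|^2$ and $r_k=100^{-k}$. For a large integer $k_0$, define
$$h(x)=Q_{k_0}(x)+\sum_{k\ge k_0}\big(1-\chi(S_kx/r_k)\big)\big(Q_{k+1}(x)-Q_k(x)\big),\qquad F=(h+s,\,h-s).$$
We have $\|S_{k+1}S_k^{-1}-\mathrm{Id}\|=\sqrt2/(k+1)$. Hence, for $x\ne0$, consecutive terms of the sequence $\|S_kx\|/r_k$ have ratio between $50$ and $200$. In particular, the sum is locally finite away from the origin.

For $k\ge k_0$, put $\tilde h_k(\xi)=r_k^{-2}h(r_kS_k^{-1}\xi)$. On the annulus $1/20\le\|\xi\|\le2000$, the terms with index at most $k-2$ telescope, and those with index at least $k+2$ vanish. It follows that, on this annulus,
$$\tilde h_k(\xi)=\|\xi\|^2+O(1/k)\quad\text{in the }\mathcal C^2\text{ norm}.\tag{17}$$

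Every $x\ne0$ either has a neighbourhood on which $h=Q_{k_0}$, or can be written as $x=r_kS_k^{-1}\xi$ with $k\ge k_0$ and $1\le\|\xi\|\le200$. In the second case, $k\to\infty$ as $x\to0$. By (17), $\nabla^2h$ is positive definite away from the origin. As $x\to0$, we have $h\to0$, $\nabla h\to0$ and $\nabla^2h\to\operatorname{diag}(4,0)$. Thus the objectives are strictly convex and $\mathcal C^2$, and $(0,1)$ is a degenerate direction at the origin. By Theorem 3.1, (e) fails there.

We now check (b) at the origin. Near it, $W=\{\partial_yh=0\}$, and $u(s,y)\ge h(s,y)-h(s,y')$ for all $y'$. Write $x=r_kS_k^{-1}\xi$ as above. Changing $y$ alters only $\xi_2$, while changing $s$ by $r_k\tau$ moves $\xi$ by $\tau(1,-1)$.

Suppose first that $|\xi_2|\le1/10$, and let $\theta=\partial_2\tilde h_k(\xi)$. By (17), $|\theta|\le1/4$, and $\partial_2\tilde h_k(\xi+\tau(1,-1))$ vanishes for some $|\tau|\le|\theta|$. So $d(x,W)\le r_k|\theta|$. Replacing $\xi_2$ by $\xi_2-\theta/2$ lowers $\tilde h_k$ by at least $\theta^2/8$. Hence $u(x)\ge d^2(x,W)/8$.

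Suppose next that $|\xi_2|>1/10$. Reducing $|\xi_2|$ by $1/20$ lowers $\tilde h_k$ by at least $1/200$, so $u(x)\ge r_k^2/200$. By (17), $\partial_yh$ has opposite signs at the points $(\pm500r_k,y)$. Hence $d(x,W)\le700r_k$, and (b) follows in this case too.

## 6 Conclusions

For strictly convex objectives with Hölder continuous Hessians, the regularity approach of [3] loses nothing, provided that growth is tested on all the relevant subfamilies. Total weak sharp efficiency, subregularity and regularity of $H_F$ coincide, and they are decided by the gradients and Hessians at one point. For merely convex objectives with the same smoothness, the equivalence holds on the weakly efficient set as a whole when that set contains no half-line. Unlike its scalar counterpart, the passage from growth to subregularity depends on smoothness, and the critical moduli of continuity of the Hessians are of the form $\exp(-B\sqrt{\log(1/t)})$.

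Theorem 5.1 establishes this threshold for the implication (a) $\Rightarrow$ (e) with three objectives. We have not determined the optimal modulus for two objectives, or for the implication (b) $\Rightarrow$ (e), although Example 5.2 shows that continuity of the Hessians is insufficient in both cases. We also do not know whether, in Theorem 4.2, subregularity implies regularity without condition (H).
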